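\documentclass[11pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def\R{\mathbb R}
\def\Z{\mathbb Z}
\def\Q{\mathbb Q}
\def\T{\mathbb T}
\def\D{\Delta}
\def\G{\Gamma}
\def\f{\varphi}
\def\mca{\mathcal A}
\def\tM{\widetilde{M'}}
\def\End{\operatorname{End}}

\title{A Kozlov--Taimanov theorem\\ for sub-Riemannian manifolds without Goh lines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which closed manifolds carry an analytic sub-Riemannian structure with integrable normal geodesic flow. Suppose that the universal cover contains no Goh line, that is, no bi-infinite length minimizer satisfying the Goh condition. This holds for every structure of step two, in particular for every contact structure. We prove that Liouville integrability by analytic or meromorphic functions on the unit energy level then forces the fundamental group to be virtually Abelian. Nothing is assumed about the integrals at infinity of this noncompact level, and their flows may be incomplete.

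As an application we show that a closed 3D manifold carries an analytically integrable contact sub-Riemannian structure if and only if it is orientable and has virtually Abelian fundamental group.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

Analytic integrability of a Riemannian geodesic flow restricts the topology of a closed manifold. Kozlov \cite{Koz} showed that it is impossible on surfaces of genus greater than one, and Taimanov \cite{Tai} showed that in any dimension it forces the fundamental group to be virtually Abelian. In sub-Riemannian geometry, Glutsyuk and Sachkov \cite{GS} found the same behaviour in the model example. The geodesic flow of the standard structure on the Heisenberg 3D nil-manifold is Liouville integrable outside a hypersurface of the energy level, but is not analytically integrable on the whole level. Their proof uses explicit formulas for geodesics. This leaves open whether the obstruction comes from the particular metric or from the manifold.

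In this paper we show that for contact structures it comes from the manifold. More generally, consider an analytic sub-Riemannian structure on a closed manifold whose universal cover contains no Goh line (Definition \ref{def:goh}); all structures of step two are of this kind. We prove that if its normal geodesic flow is Liouville integrable by analytic or meromorphic functions, then the fundamental group is virtually Abelian. For contact structures on orientable 3D manifolds we prove that this is the only restriction on the manifold.

The Riemannian proof rests on Liouville tori, and these are not available here. A sub-Riemannian energy level is noncompact, so the singular set of the integrals may be infinitely complicated, and the flows of the integrals may be incomplete. A regular common level is then only a manifold glued from pieces of $\R^n$ by translations, and such a manifold need not have Abelian fundamental group. Instead of tori we use completeness of the geodesic flow alone. Together with analytic continuation, it shows that the homotopy class of an orbit segment in a compact set is almost independent of the \emph{order} of the letters in its symbolic code. For a closed geodesic this produces commutation relations in the fundamental group.

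The paper is organized as follows. Section \ref{sec:ex} shows the mechanism on the Heisenberg nil-manifold. In Sec.~\ref{sec:def} we give definitions and recall the facts that we use, and in Sec.~\ref{sec:main} we state the main results. In Sec.~\ref{sec:orbits} we describe the homotopy classes of those orbits of an integrable flow that stay in a compact set. In Sec.~\ref{sec:bounds} we show that, in the absence of Goh lines, one compact set contains lifts of all long minimizers and of all long shortest loops. The main theorem is deduced in Sec.~\ref{sec:proof}. In Sec.~\ref{sec:complete} we treat integrals with complete flows, and in Sec.~\ref{sec:3D} we prove the classification in dimension three.

The closest earlier result is due to Kruglikov \cite[Theorem 9]{Kru}. He carried Taimanov's obstruction over to sub-Riemannian flows under the additional hypothesis of geometric simplicity, and pointed out that noncompactness makes it difficult to derive this hypothesis from analyticity. His paper also contains smoothly integrable sub-Riemannian examples, modelled on the Riemannian examples of Butler \cite{But} and of Bolsinov and Taimanov \cite{BT}. O-minimal structures were brought into the subject by Taimanov \cite{Tai2}. Recently Chen and Jiang \cite{CJ} and Liu, Liu and Zhang \cite{LLZ} proved that analytically integrable geodesic flows of closed Riemannian manifolds have zero topological entropy. Our polynomial bound in Theorem \ref{th:orbits}, Statement 1), is of the same nature. Such a bound, with an unspecified degree, does not distinguish Abelian groups from nilpotent ones; this is done by Statement 2) of that theorem.

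\section{Motivating example}\label{sec:ex}

Let $G$ be the Heisenberg group, that is, $\R^3$ with the product
$$(a,b,c)(a',b',c')=(a+a',\,b+b',\,c+c'+ab').$$
Let $\G$ be the subgroup of integer points, and endow $M=\G\backslash G$ with the standard sub-Riemannian structure. For an even number $N>0$ the curve
$$t\mapsto (t,\,Nt,\,Nt^2/2),\qquad t\in[0,1],$$
projects to a closed geodesic in $M$ that represents $g=(1,N,N/2)\in\G$. The curve crosses translates of the unit cube by elements of the form $u=(0,j,*)$, $j=0,\dots,N-1$. If the base point of the loop is moved into such a translate, then the loop represents the element
$$u^{-1}gu=(1,\,N,\,N/2+j).$$
Thus one closed geodesic gives at least $N$ different elements of $\G$, and so does each of its iterates. On a torus a closed geodesic gives only one element. We will see that for an analytically integrable flow this number is uniformly bounded, for suitable iterates, over all closed orbits in a compact set.

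The example also shows that some regularity of the integrals is necessary. By \cite[Section 7]{GS}, in the notation of that paper, the functions $h_3$ and $\cos 2\pi(a-\sin\theta/h_3)$ are independent commuting integrals, analytic outside the hypersurface $\{h_3=0\}$. So our results, which allow poles, cannot allow essential singularities. After multiplication of the second function by $\exp(-1/h_3^2)$ both integrals become $C^\infty$-smooth, so smoothness is not sufficient either.

\section{Sub-Riemannian geodesic flows and integrability}\label{sec:def}

\subsection{Sub-Riemannian geometry}

Manifolds carrying sub-Riemannian structures are assumed connected. A sub-Riemannian structure on a closed manifold $M$ is a bracket-generating distribution $\D\subset TM$ with an inner product; see \cite{ABB}. It has step at most two if $\D+[\D,\D]=TM$. Its Hamiltonian is $H(p)=\frac12\|p|_\D\|^2$, $p\in T^*M$. One can choose smooth horizontal fields $X_1,\dots,X_\nu$ on $M$, not necessarily independent, such that
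$$H=\tfrac12\sum_i h_i^2,\qquad h_i(p)=\langle p,X_i\rangle.$$
A horizontal curve solves $\dot q=\sum u_i(t)X_i(q)$, and if it has unit speed, then the control can be chosen with $|u(t)|=1$. The \emph{adjoint equation} along the curve is $\dot p=\sum u_i(t)\vec h_i(p)$. It is linear in the fibers of $T^*M$.

The \emph{normal geodesic flow} $\f_t$ is the flow of the Hamiltonian field $\vec H$ on
$$\Sigma=\{H=1/2\}\subset T^*M.$$
Its orbits solve the adjoint equation with the bounded controls $u_i=h_i$. Hence the flow is complete. If the structure is analytic, then each $\f_t$ is an analytic diffeomorphism of $\Sigma$.

\begin{definition}\label{def:goh}
A horizontal curve is a \emph{Goh curve} if the adjoint equation along it has a nonzero solution $p(t)$ that annihilates $\D+[\D,\D]$ for all $t$. A \emph{Goh line} is a Goh curve $q(t)$, $t\in\R$, such that $d(q(s),q(t))=|t-s|$ for all $s,t$, where $d$ is the sub-Riemannian distance.
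\end{definition}

In step at most two there are no Goh curves. A generic distribution of rank at least three has no nonconstant Goh curves either \cite{CJT}. We use the following theorem, which goes back to Agrachev and Lee \cite{AL}; see also \cite[Section 5]{FR} and \cite[Chapter 3]{Rif}.

\begin{theorem}\label{th:lip}
Let $q\ne q'$ be points of a complete sub-Riemannian manifold. If no length minimizer from $q$ to $q'$ is a Goh curve, then the distance is Lipschitz, in local coordinates, in a neighborhood of $(q,q')$.
\end{theorem}

A submersion $\rho:M\to M'$ between closed sub-Riemannian manifolds with Hamiltonians $H$, $H'$ is called a \emph{sub-Riemannian submersion} if $H(p'\circ d_q\rho)=H'(p')$ for all $q\in M$ and $p'\in T^*_{\rho(q)}M'$. The identity map is the basic example.

\subsection{Subanalytic and tame sets}

A set or a map is \emph{globally subanalytic} if it is definable in the structure $\R_{\rm an}$. For instance, the restriction of an analytic map to a relatively compact subanalytic subset of its domain is globally subanalytic. We call a set or a map \emph{tame} if it is definable in the larger structure $\R_{\rm an,exp}$. Both structures are o-minimal, and they have the following properties \cite{vdD,vdDM}.
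\begin{itemize}
\item[(T1)] A definable set in $\R^l\times\R^j$ is a finite disjoint union of definable analytic cells. The projection of a cell to $\R^l$ is a cell, and its nonempty fibers are cells, hence connected.
\item[(T2)] The number of connected components of the members of a definable family of sets is uniformly bounded.
\item[(T3)] (Hardt's theorem.) A continuous definable map to $\R^l$ is a trivial fibration over each cell of some finite partition of $\R^l$ into cells.
\end{itemize}
We also need the theorem of Comte, Lion and Rolin \cite{CLR}.
\begin{itemize}
\item[(T4)] If $f(x,t)$ is globally subanalytic and is integrable in $t\in[0,1]$ for every $x$, then the function $x\mapsto\int_0^1f(x,t)\,dt$ is tame.
\end{itemize}
We embed the closed analytic manifold $M$ analytically in a Euclidean space and identify $T^*M$ with $TM$ by the induced metric. Then $\Sigma$ becomes a closed analytic submanifold of a Euclidean space.

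\subsection{Integrability}

Let $\dim M=n$. The flow $\f_t$ is \emph{analytically} (\emph{meromorphically}) \emph{Liouville integrable} if it has $n-1$ analytic (meromorphic) integrals on $\Sigma$ that are in involution and have independent differentials on a dense set. Here a meromorphic function is locally a quotient of real-analytic ones. To take Poisson brackets we extend the integrals to $\{H>0\}$ as homogeneous functions of degree zero; on $\Sigma$ the bracket of two integrals does not depend on the extension.

The proofs work for a wider notion, which follows Bogoyavlenskij \cite{Bog} and does not involve the symplectic form.

\begin{definition}\label{def:int}
The flow $\f_t$ is \emph{subanalytically integrable} if there exist an open dense invariant set $O\subset\Sigma$, an analytic submersion $F:O\to\R^l$ and analytic vector fields $V_1,\dots,V_k$ on $O$, $k+l=\dim\Sigma$, such that

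1) the fields $V_j$ commute and form a basis of $\ker dF$ at each point;

2) the map $F$ and the fields $V_j$ are invariant under the flow;

3) for every Euclidean ball, the part of $O$ in the ball and the restrictions of $F$ and $V_j$ to this part are globally subanalytic.
\end{definition}

\begin{remark}\label{rem:int}
An analytically or meromorphically Liouville integrable flow is subanalytically integrable, with $k=n$. Indeed, let $F$ consist of the $n-1$ integrals, and let $V_j$ be the Hamiltonian fields of $H$ and of these integrals. Let $O$ be the set of points near which $F$ extends analytically and is a submersion. This set is open, dense and invariant. Condition 3) is clear in the analytic case. In the meromorphic case it follows from Tamm's theorem \cite{Tamm}, by which the points of analyticity of a globally subanalytic function form a globally subanalytic set.
\end{remark}

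\section{Main results}\label{sec:main}

From now on $M$ is a closed analytic manifold with an analytic sub-Riemannian structure, and $\rho:M\to M'$ is a smooth sub-Riemannian submersion. We denote by $\tM$ the universal cover of $M'$ and put $\G=\pi_1(M')$. The main case is $M'=M$, $\rho=\mathrm{id}$.

\begin{theorem}\label{th:main}
Suppose that the normal geodesic flow of $M$ is subanalytically integrable and that $\tM$ contains no Goh line. Then $\pi_1(M')$ is virtually Abelian.
\end{theorem}

\begin{corollary}\label{cor:main}
The normal geodesic flow of $M$ is neither analytically nor meromorphically Liouville integrable in each of the following cases:

1) the structure has step at most two, and $\pi_1(M)$ is not virtually Abelian;

2) $M$ is a bundle over a closed Riemannian manifold $M'$ whose fundamental group is not virtually Abelian, $\D$ is a bracket-generating connection, and the inner product is lifted from $M'$;

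3) $M$ is a nil-manifold other than a torus, with a left-invariant structure of any step.
\end{corollary}

\begin{proof}
Apply Theorem \ref{th:main} and Remark \ref{rem:int}. In case 1) take $M'=M$, and in case 2) take the bundle projection. In case 3) let $M$ be a quotient of the simply connected nilpotent group $G$, and let $M'$ be the corresponding quotient of $G/[G,[G,G]]$ with the projected structure. This structure has step at most two. The group $\pi_1(M')$ is a lattice in a simply connected non-Abelian nilpotent group, so it is not virtually Abelian.
\end{proof}

In particular, no analytic contact sub-Riemannian structure on the Heisenberg 3D nil-manifold is analytically integrable, whatever the contact distribution and the metric. In dimension three we obtain a complete list.

\begin{theorem}\label{th:3D}
For a closed connected 3D manifold the following are equivalent:

1) it carries an analytic contact sub-Riemannian structure whose normal geodesic flow is subanalytically integrable;

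2) it carries an analytic contact sub-Riemannian structure whose normal geodesic flow is Liouville integrable by analytic functions polynomial in momenta;

3) it is orientable and its fundamental group is virtually Abelian;

4) it is a spherical space form, $S^2\times S^1$, $\R P^3\#\R P^3$, or one of the six orientable flat manifolds.
\end{theorem}

If the commuting fields are complete, then Taimanov's original argument applies and gives the following supplement.

\begin{proposition}\label{prop:complete}
Suppose that the normal geodesic flow of $M$ is subanalytically integrable and that the fields $V_1,\dots,V_k$ are complete on $O$. Suppose also that one of the following conditions holds:

1) $\tM$ contains no Goh line;

2) $O$ and $F$ are globally subanalytic, as is the case for analytic integrals polynomial in momenta.

\noindent Then $\pi_1(M')$ has an Abelian subgroup of finite index and of rank at most $k$.
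\end{proposition}

\section{Homotopy classes of orbits in a compact set}\label{sec:orbits}

Let $\pi:\Sigma\to M'$ be the composition of the bundle projection with $\rho$. Fix a Riemannian metric on $M'$ that extends the sub-Riemannian one, and let $d_0$ be its distance on $\tM$. The curves $t\mapsto\pi(\f_t(x))$ have speed at most one.

Fix a bounded set $D\subset\tM$ that meets each orbit of the deck group $\G$ exactly once. For $q\in\tM$ define $\langle q\rangle\in\G$ by $q\in\langle q\rangle D$. The \emph{class} of a path in $M'$ is the element $\langle q\rangle^{-1}\langle q'\rangle\in\G$, where $q$ and $q'$ are the initial and terminal points of any of its lifts. The class of a path in $\Sigma$ is the class of its projection. The set
$$E=\{\gamma\in\G\mid d_0(D,\gamma D)\le3\}$$
is finite and symmetric, contains the identity, and generates $\G$. We will often use the following observation.
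\begin{itemize}
\item[$(*)$] Suppose that two paths with classes $\gamma,\gamma'$ have lifts whose initial points, and also whose terminal points, are at $d_0$-distance at most $3$. Then $\gamma'\in E\gamma E$.
\end{itemize}

The next theorem needs no assumption on Goh curves.

\begin{theorem}\label{th:orbits}
Let the flow $\f_t$ be subanalytically integrable, and let $K\subset\Sigma$ be compact.

1) The number of classes of orbit segments that lie in $K$ and have duration at most $T$ is bounded by a polynomial in $T$.

2) There is a finite collection of Abelian subgroups of $\G$ with the following property. If an orbit lies in $K$ and its projection to $M'$ is periodic, representing over a period the conjugacy class of $g\in\G$, then some positive power of $g$ is conjugate to an element of one of these subgroups.
\end{theorem}

In Subsection \ref{ss:code} we write the map $\f:=\f_1$ as a piecewise translation. In Subsection \ref{ss:cont} we prove the key proposition, and in Subsection \ref{ss:proof} we deduce Theorem \ref{th:orbits}.

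\subsection{The time-one map as a piecewise translation}\label{ss:code}

Let $W$ be the intersection of $\Sigma$ with an open Euclidean ball that contains $K$. The map $\f|_W$ is globally subanalytic. Call a subset of $\Sigma$ \emph{small} if its projection lies in an evenly covered ball of $M'$ of radius less than $1/2$. Let $e_1,\dots,e_k$ be the standard basis of $\R^k$.

\begin{lemma}\label{lem:coord}
There exist disjoint small open tame sets $U_1,\dots,U_s\subset W\cap O$, whose union is dense in $W$, and tame analytic maps $\xi_i:U_i\to\R^k$ such that
$$d\xi_i(V_j)=e_j,\qquad j=1,\dots,k,$$
and $\Xi_i:=(F,\xi_i)$ is a diffeomorphism of $U_i$ onto an open subset of $\R^l\times\R^k$.
\end{lemma}

\begin{proof}
Decompose the graph $\{(F(x),x)\mid x\in W\cap O\}$ into globally subanalytic analytic cells. The cells of dimension less than $k+l$ correspond to nowhere dense subsets of $\Sigma$, and we discard them. Each remaining cell corresponds to an open set $U\subset\Sigma$. The set $B=F(U)$ is an open cell, since $F$ is a submersion. The cell structure gives a globally subanalytic analytic diffeomorphism
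$$h:B\times(0,1)^k\to U,\qquad F(h(b,y))=b.$$

Let $\eta$ be the $\R^k$-valued 1-form on the fibers of $F$ defined by $\eta(V_j)=e_j$. It is closed on each fiber, because the fields $V_j$ commute. Let $y_0$ be the center of the cube, and put
$$\xi(h(b,y))=\int_0^1\eta\Big(\frac{\partial}{\partial t}\,h\big(b,\,y_0+t(y-y_0)\big)\Big)\,dt.$$
The integrand is globally subanalytic, and it is analytic near each point with $t\in[0,1]$. Hence $\xi$ is analytic, and it is tame by (T4). By the Poincar\'e lemma $d\xi(V_j)=e_j$.

Thus $\Xi=(F,\xi)$ is a local diffeomorphism, and its fibers are discrete. By (T1), applied to the graph $\{(\Xi(x),x)\}$, the set $U$ splits into finitely many tame sets on each of which $\Xi$ is injective. Since $W$ is relatively compact, these sets become small after subdivision by a fine cubical grid. It remains to take their interiors in $\Sigma$, which removes a nowhere dense set.
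\end{proof}

The map $\f$ preserves $F$ and the fields $V_j$. Therefore the function $\xi_j\circ\f-\xi_i$ on the open tame set $U_i\cap\f^{-1}(U_j)$ is locally constant on the fibers of $F$. Decompose the graph of $F$ over this set into cells and keep the cells of top dimension, as above. Doing this for all $i,j$, we obtain a finite alphabet $\mca$ and disjoint open tame sets $P_a$, $a\in\mca$. Their union is dense in $W\cap\f^{-1}(W)$, and the fibers of $F|_{P_a}$ are connected. Hence, if $P_a\subset U_i\cap\f^{-1}(U_j)$, then
\begin{equation}\label{eq:transl}
\Xi_j(\f(x))=\Xi_i(x)+\big(0,\tau_a(F(x))\big),\qquad x\in P_a,
\end{equation}
where $\tau_a$ is a tame map on the open set $F(P_a)$. The map $\tau_a$ is analytic, because $F$ is an analytic submersion.

For an integer $N\ge1$, call a point $x$ \emph{$N$-regular} if for each $j=0,\dots,N-1$ there is a letter $a_j$ with $\f^j(x)\in P_{a_j}$. Such points form an open dense subset of $\bigcap_{j=0}^N\f^{-j}(W)$. In particular, a point $x$ with $\f_{[0,N]}(x)\subset K$ is a limit of $N$-regular points. We call $a_0\dots a_{N-1}$ the \emph{word} of the regular segment $\f_{[0,N]}(x)$. Its \emph{content} is the vector $m\in\Z^\mca$, where $m_a$ is the number of occurrences of the letter $a$. Note that $N=\sum_a m_a$.

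\subsection{Analytic continuation of the iterates}\label{ss:cont}

\begin{proposition}\label{prop:key}
There is a constant $C$ such that, for every $m\in\Z^\mca$, the regular segments with content $m$ have at most $C$ different classes.
\end{proposition}

\begin{proof}
For indices $i,j$ and a \emph{real} vector $m\in\R^\mca$, let $R_{ijm}$ be the set of points $x\in U_i$ at which the expression
$$\psi_{ijm}(x)=\Xi_j^{-1}\Big(\Xi_i(x)+\Big(0,\sum_{a:\ m_a\ne0}m_a\tau_a(F(x))\Big)\Big)$$
is defined. This means that $F(x)\in F(P_a)$ whenever $m_a\neq0$, and that the argument of $\Xi_j^{-1}$ lies in $\Xi_j(U_j)$. The set $R_{ijm}$ is open, and $\psi_{ijm}:R_{ijm}\to U_j$ is analytic. These sets form a tame family with parameter $m$. By (T2), each of them has at most $C_0$ connected components, where $C_0$ does not depend on $i,j,m$.

Let $x\in U_i$ be $N$-regular with content $m$, and let $\f^N(x)\in U_j$. All points near $x$ have the same word. Adding the equalities \eqref{eq:transl} along the word, we see that $x\in R_{ijm}$ and that $\f^N=\psi_{ijm}$ near $x$. Let $Q$ be the component of $R_{ijm}$ that contains $x$. Since the geodesic flow is complete, the map $\f^N$ is defined and analytic on all of $\Sigma$. By uniqueness of analytic continuation,
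$$\f^N=\psi_{ijm}\quad\text{on } Q.$$
In particular, $\f^N(Q)\subset U_j$. This holds even though the orbits of points of $Q$ may leave $W$ at intermediate times.

Move the initial point along a path in $Q$, and lift the projected orbit segments of duration $N$ continuously to $\tM$. The sets $U_i$ and $U_j$ are small, so each of the two endpoints of the lift stays in a ball of radius less than $1/2$. By $(*)$, the segments that start in $Q$ have at most $|E|^2$ classes. Thus we can take $C=s^2C_0|E|^2$.
\end{proof}

\subsection{Closed geodesics. Proof of Theorem \ref{th:orbits}}\label{ss:proof}

Let us prove Statement 1). Consider a segment $\f_{[0,t]}(x)\subset K$ with $t\le T$. If $t<1$, then its class lies in $E$. Otherwise put $N=\lfloor t\rfloor$ and approximate $x$ by an $N$-regular point. By $(*)$, the class of the segment lies in $E\gamma E$, where $\gamma$ is the class of a regular segment of duration $N$. There are at most $(T+1)^{|\mca|}$ contents with $N\le T$. By Proposition \ref{prop:key}, the number of classes is at most
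$$|E|+C|E|^2(T+1)^{|\mca|}.$$

Let us prove Statement 2). Suppose that the orbit of $x$ lies in $K$, and that a lift $c:\R\to\tM$ of its projection satisfies
$$c(t+T)=g\,c(t),\qquad T>0.$$
Replacing $g$ by a power, we may assume that $T\ge2$. Put $u(t)=\langle c(t)\rangle$ and $C_1=C|E|^2$.

\smallskip
\textbf{Claim.} \emph{There are integers $\mu\ge1$ and $t_0\geq 0$ such that the element $u(t)^{-1}g^\mu u(t)$ takes at most $C_1$ values for $t\in[t_0,t_0+T]$.}
\smallskip

Put $L=\lceil T\rceil$ and $n_i=\lceil iT\rceil$ for $i=0,\dots,|\mca|^L$. Take an integer $N\geq L+\max n_i$. Choose an $N$-regular point $y$ so close to $x$ that a lift $c'$ of its projected orbit satisfies
$$d_0(c(t),c'(t))\le1,\qquad t\in[0,N].$$
Let $a_0\dots a_{N-1}$ be the word of $y$. Two of its subwords of length $L$ starting at the positions $n_i$ coincide. Let them start at $t_0=n_i$ and $t_1=n_{i'}$, where $\mu:=i'-i\ge1$. Then
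$$|t_1-t_0-\mu T|<1,\qquad a_{t_0+j}=a_{t_1+j}\quad\text{for } 0\le j<L.$$

Consider the regular segments $\f_{[t_0+j,\,t_1+j]}(y)$, $j=0,\dots,L$. Passing from $j$ to $j+1$ deletes the letter $a_{t_0+j}$ and appends the same letter $a_{t_1+j}$. So all these segments have the same content. By Proposition \ref{prop:key}, they have at most $C$ classes.

For $t\in[t_0,t_0+T]$ and $j=\lfloor t-t_0\rfloor$ we have
$$d_0\big(c(t),c'(t_0+j)\big)\le2,\qquad d_0\big(c(t+\mu T),c'(t_1+j)\big)\le3.$$
The class of the path with lift $c|_{[t,t+\mu T]}$ is $u(t)^{-1}g^\mu u(t)$. Hence the Claim follows from $(*)$.

\smallskip
Changing the lift $c$ replaces $g$ by a conjugate, so we may assume that $u(t_0)=1$. Let $Z$ be the centralizer of $g^\mu$ in $\G$. By the Claim, there are at most $C_1$ different cosets $Zu(t)$, $t\in[t_0,t_0+T]$. Divide this interval into steps of length at most one, and let
$$u_0=1,\ u_1,\ \dots,\ u_J=g$$
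be the values of $u$ at the division points. Then $\varepsilon_i:=u_{i-1}^{-1}u_i\in E$.

The cosets $Zu_i$ form a walk that starts at $Z$ and visits at most $C_1$ vertices of the Schreier graph of $Z\backslash\G$ with respect to $E$. Therefore $Zu_i=Zv_i$ for some $v_i\in E^{C_1}$, where $E^j$ denotes the set of products of $j$ elements of $E$. Since $g\in Z$, we can take $v_0=v_J=1$. Then
$$g=\prod_{i=1}^J v_{i-1}\varepsilon_iv_i^{-1},$$
and every factor belongs to the set $S=Z\cap E^{2C_1+1}$.

Thus $g^\mu$ lies in the subgroup generated by $S$. It commutes with every element of $S$, so it lies in the center of this subgroup. The finite set $E^{2C_1+1}$ does not depend on the orbit. Hence the centers of the subgroups generated by its subsets form the required collection. Theorem \ref{th:orbits} is proved. \hfill$\Box$

\section{Bounds of covectors along long minimizers}\label{sec:bounds}

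Let $d$ be the sub-Riemannian distance on $\tM$. For $g\in\G$ put
$$T(g)=\min_{q\in\tM}d(q,gq).$$
Since $\G$ acts properly and cocompactly, the minimum is attained, and only finitely many conjugacy classes have $T(g)$ below a given bound.

\begin{proposition}\label{prop:K}
Suppose that $\tM$ contains no Goh line. Then there exist $r>0$ and a compact set $K\subset\Sigma$ with the following properties.

1) For every unit speed length minimizer in $\tM$ of length at least $2r$, its image in $M'$ is the projection of an orbit segment in $K$.

2) If $T(g)\ge2r$, then $K$ contains an orbit whose projection to $M'$ is periodic and represents over a period the conjugacy class of $g$.
\end{proposition}

We first prove a lemma.

\begin{lemma}\label{lem:r}
If $\tM$ contains no Goh line, then there exist $r,\Lambda,\delta>0$ such that
\begin{equation}\label{eq:lip}
d(q,q'')^2\le d(q,q')^2+\Lambda\,d_0(q',q'')
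\end{equation}
whenever $r\le d(q,q')\le5r$ and $d_0(q',q'')<\delta$.
\end{lemma}

\begin{proof}
Suppose that there are unit speed minimizers $q_j:[-j,j]\to\tM$, $j\to\infty$, that are Goh curves, with controls $u_j$, $|u_j|=1$, and covectors $p_j$. Using deck transformations and rescaling the covectors, we may assume that $p_j(0)$ converges to a nonzero covector. Pass to a subsequence along which the controls converge weakly on bounded intervals. The adjoint equation is linear in the control, so the curves $p_j$ converge locally uniformly to its solution with the limit control. This solution is nonzero, satisfies the Goh condition, and projects to a line. This is a contradiction.

Hence for some $r>0$ no minimizer of length at least $r$ is a Goh curve. By Theorem \ref{th:lip}, the function $d^2$ is Lipschitz near every point of the set $\{r\le d\le5r\}$. This set is compact modulo $\G$, which gives \eqref{eq:lip}.
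\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:K}]
Consider first the case $M'=M$, $\rho=\mathrm{id}$. A minimizer may have many normal lifts. We need one that is bounded at all times and that closes up in Statement 2). We find it by exact penalization \cite{Cla} at many points simultaneously.

In Statement 1) let $q:[0,T]\to\tM$ be the given minimizer. In Statement 2) let it be a unit speed minimizer of length $T=T(g)$ with $q(T)=gq(0)$. Divide it into $N$ arcs of equal length $\ell\in[2r,4r]$ by points $q_0,\dots,q_N$. Let $u_j\in L^2([0,\ell],\R^\nu)$, $|u_j(t)|=1$, be the control of the $j$-th arc. Denote by $\End(q,u)$ the endpoint of the trajectory with initial point $q$ and control $u$. This is a smooth map.

Consider points $q_j'$ close to $q_j$ and controls $u_j'$ close to $u_j$. In Statement 1) we require $q_0'=q_0$ and $q_N'=q_N$. In Statement 2) we require only $q_N'=gq_0'$. In both cases $d(q_0',q_N')\ge T$, so
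$$\sum_{j=1}^Nd(q_{j-1}',q_j')^2\ge T^2/N=\ell T.$$
Put
$$I=\frac12\sum_{j=1}^N\|u_j'\|_{L^2}^2,\qquad G_j=\End(q_{j-1}',u_j')-q_j',$$
where the difference is taken in Riemannian normal coordinates at $q_j$. The Cauchy--Schwarz inequality and \eqref{eq:lip} give
$$d(q_{j-1}',q_j')^2\le\ell\,\|u_j'\|_{L^2}^2+2\Lambda|G_j|.$$
Therefore
$$I+\frac\Lambda\ell\sum_{j=1}^N|G_j|\ge\frac T2.$$
At the initial configuration we have $I=T/2$ and $G_j=0$. Differentiating there in the directions $\pm v$, we get
$$|dI(v)|\le\frac\Lambda\ell\sum_{j=1}^N|dG_j(v)|$$
for every admissible variation $v$. By the Hahn--Banach theorem there are covectors $p_j\in T^*_{q_j}\tM$ such that
\begin{equation}\label{eq:mult}
dI=\sum_{j=1}^Np_j\circ dG_j,\qquad |p_j|\le\Lambda/\ell.
\end{equation}

Let $p^j(t)$, $t\in[0,\ell]$, be the solution of the adjoint equation along the $j$-th arc with $p^j(\ell)=p_j$. Then $p^j(0)=p_j\circ\partial_q\End$. The $u_j$-component of \eqref{eq:mult} says that the components of $u_j(t)$ are $h_i(p^j(t))$; see \cite[Chapter 8]{ABB}. So $p^j$ is a trajectory of $\vec H$ with $H=1/2$. For $0<j<N$ the $q_j$-component of \eqref{eq:mult} says that $p^{j+1}(0)=p_j$. Hence these trajectories join into one. In Statement 2) the $q_0$-component gives in addition $p^1(0)=p_N\circ dg$, so the trajectory is periodic in $T^*M$. In both cases it lies in the compact set
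$$K=\bigcup_{|t|\le4r}\f_t\big(\{p\in\Sigma\mid |p|\le\Lambda/(2r)\}\big).$$

Now let $\rho$ be arbitrary. The argument above did not use analyticity, so it gives a compact set $K'\subset T^*M'$ for the flow of $H'$. Take local coordinates $(q',z)$ on $M$ in which $\rho(q',z)=q'$, and let $(p',\zeta)$ be the momenta. Then $H(q',z,p',0)=H'(q',p')$. So the set $\{\zeta=0\}$ is invariant under the flow of $H$, and on this set the flow covers that of $H'$. Therefore the compact set
$$K=\{p'\circ d_q\rho\mid q\in M,\ p'\in K'\cap T^*_{\rho(q)}M'\}$$
has the required properties.
\end{proof}

\section{The fundamental group. Proof of Theorem \ref{th:main}}\label{sec:proof}

Take $r$ and $K$ from Proposition \ref{prop:K}, and fix a point $o\in D$. An element $g\in\G$ of word length at most $T$ satisfies $d(o,go)\le C_2T$, with a constant $C_2$. For all but finitely many $g$ we have $d(o,go)\ge2r$. Then $g$ is the class of an orbit segment in $K$ of duration $d(o,go)$. By Statement 1) of Theorem \ref{th:orbits}, the group $\G$ has polynomial growth. By Gromov's theorem \cite{Gro}, it contains a nilpotent subgroup $\G_0$ of finite index, which we may take normal.

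Now combine Statements 2) of Proposition \ref{prop:K} and Theorem \ref{th:orbits}. To the resulting collection of Abelian subgroups add one cyclic subgroup for each of the finitely many conjugacy classes with $T(g)<2r$. Then every element of $\G$ has a positive power that is conjugate into a member of the collection.

Replace each member $A$ by the groups $\gamma A\gamma^{-1}\cap\G_0$, where $\gamma$ runs over representatives of $\G/\G_0$. We obtain finitely many Abelian subgroups $A_i\subset\G_0$ such that every element of $\G_0$ has a positive power that is conjugate \emph{in $\G_0$} into some $A_i$.

Consequently the rational vector space $(\G_0/[\G_0,\G_0])\otimes\Q$ is the union of the subspaces spanned by the images of the groups $A_i$. A vector space over $\Q$ is not a finite union of proper subspaces. So the image of some $A_i$ has finite index in $\G_0/[\G_0,\G_0]$. Iterated commutators induce surjections from tensor powers of this quotient onto the successive quotients of the lower central series of $\G_0$. Hence the corresponding terms of the lower central series of $A_i$ have images of finite index in all these quotients. Since $\G_0$ is finitely generated and nilpotent, $A_i$ has finite index in $\G_0$. Theorem \ref{th:main} is proved. \hfill$\Box$

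\section{Complete flows. Proof of Proposition \ref{prop:complete}}\label{sec:complete}

We follow the scheme of \cite{Tai} and \cite{Kru}. In case 1) let $W$ be the intersection of $\Sigma$ with an open ball that contains the set $K$ of Proposition \ref{prop:K}. In case 2) let $W=\Sigma$. In both cases all but finitely many elements of $\G$ lie in sets $E\gamma E$, where $\gamma$ is the class of an orbit segment in $W$. In case 1) this follows from Proposition \ref{prop:K}. In case 2) it holds because normal geodesics from a point reach a dense subset of $\tM$ \cite{RT}, and they lift to $M$ as at the end of Sec.~\ref{sec:bounds}.

Apply (T3) to $F|_{O\cap W}$. Consider the connected components $Q$ of the preimages of the open cells. There are finitely many of them, and their union is dense in $W$. An orbit segment in $W$ that starts in some $Q$ stays in $Q$. So every orbit segment in $W$ can be approximated by a segment contained in one of these components.

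The fields $V_j$ are complete, so each component of a fiber of $F:O\to\R^l$ is a quotient of $\R^k$ by a discrete subgroup. Since cells are contractible, the set $Q$ retracts by deformation onto a connected subset of such a fiber. Thus the image $A_Q$ of $\pi_1(Q)$ in $\G$ is Abelian of rank at most $k$.

The set $Q$ is a finite union of connected small sets: intersect it with the preimages of finitely many sufficiently small Euclidean balls covering $M$, and take components. Consider the covering of $Q$ induced by $\tM\to M'$, and its component with stabilizer $A_Q$. It follows that the image of this component in $\tM$ is bounded modulo $A_Q$. So the classes of all paths in $Q$ lie in finitely many sets of the form $\gamma A_Q\gamma'$.

By $(*)$, the group $\G$ is covered by finitely many cosets of Abelian subgroups of rank at most $k$. By B.\,H.~Neumann's lemma \cite{Neu}, one of these subgroups has finite index. \hfill$\Box$

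\section{Contact 3D manifolds. Proof of Theorem \ref{th:3D}}\label{sec:3D}

Remark \ref{rem:int} gives the implication 2) $\Rightarrow$ 1). A contact distribution has step two, and it orients a 3D manifold even if it is not coorientable. So Theorem \ref{th:main} gives 1) $\Rightarrow$ 3). The implication 3) $\Rightarrow$ 4) is a known consequence of the geometrization theorem; see \cite[Chapter 1]{AFW}.

It remains to prove 4) $\Rightarrow$ 2). We use standard symmetric contact structures. In each case the inner product is the restriction of the standard Riemannian metric to the contact distribution.

\smallskip
\emph{Spherical space forms.} Such a manifold is diffeomorphic to $S^3/\Phi$ for a finite subgroup $\Phi\subset\mathrm U(2)$ acting freely \cite[Section 4]{Sco}. The standard contact structure on $S^3$ is $\mathrm U(2)$-invariant. Let $J_0$ be the momentum of the center of $\mathrm U(2)$, and let $J=(J_1,J_2,J_3)$ be the momentum of $\mathrm{SU}(2)$. We normalize them so that they correspond to unit vector fields. Then
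$$H=\tfrac12\big(|J|^2-J_0^2\big).$$
The group $\mathrm U(2)$ acts freely on $\{H>0\}$, so $(J_0,J)$ is a submersion there. The group $\Phi$ fixes $J_0$ and acts on $J$ by rotations. Being finite, it has an invariant polynomial $P(J)$ that is functionally independent of $|J|^2$. The functions $H$, $J_0$, $P(J)$ commute, are independent on a dense subset of $\Sigma$, and descend to the quotient.

\smallskip
\emph{The manifolds $S^2\times S^1$ and $\R P^3\#\R P^3$.} On $S^2\times S^1$, with coordinates $(x,y,z)\in S^2$ and $\theta\in S^1$, take the contact form
$$\alpha=x\,dy-y\,dx+z\,d\theta.$$
The form and the product metric are preserved by rotations about the $z$-axis and by translations in $\theta$. Let $J_1$, $J_2$ be the momenta of these two commuting actions. The form and the metric are also preserved by the free involution
$$(x,y,z,\theta)\mapsto(-x,-y,-z,-\theta),$$
whose quotient is $\R P^3\#\R P^3$. This involution sends $(J_1,J_2)$ to $(J_1,-J_2)$.

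\smallskip
\emph{Flat manifolds.} Five of the six orientable flat manifolds are the mapping tori of rotations of a flat 2-torus by $2\pi/j$, $j=1,2,3,4,6$. They are the quotients of $\R^3$ by a lattice of translations in $(x,y)$ and by the screw motion
$$(x+iy,\,z)\mapsto\big(e^{2\pi i/j}(x+iy),\,z+1\big).$$
These maps preserve the contact form
$$\alpha_j=\cos(2\pi z/j)\,dx+\sin(2\pi z/j)\,dy.$$
The sixth, the Hantzsche--Wendt manifold, is the quotient by the group generated by $\Z^3$ and the maps
$$(x,y,z)\mapsto\big(x+\tfrac12,\,\tfrac12-y,\,-z\big),\qquad (x,y,z)\mapsto\big(-x,\,y+\tfrac12,\,\tfrac12-z\big).$$
This group preserves $\alpha_1$. In all six cases let $J_1$, $J_2$ be the momenta of translations in $x$ and $y$. The deck group acts on them through a finite linear group.

\smallskip
In the last two constructions the functions $H$, $J_1$, $J_2$ commute. A contact distribution cannot be tangent to the two-dimensional orbits on an open set. So at some point of $\Sigma$ the three Hamiltonian fields have independent projections to the base. Since $\Sigma$ is connected and the fields are analytic, they are independent on a dense subset of $\Sigma$. A finite linear group of the plane has two functionally independent invariant polynomials. Evaluated at $(J_1,J_2)$, they descend to the quotient and give the required integrals. Theorem \ref{th:3D} is proved. \hfill$\Box$

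\section{Conclusion}

The failure of analytic Liouville integrability found in \cite{GS} on the Heisenberg nil-manifold has a topological cause. It occurs for every analytic structure of step two, and more generally for every analytic structure without Goh lines in the universal cover, on every closed manifold whose fundamental group is not virtually Abelian.

Two questions are not settled here. First, if the universal cover contains a Goh line, we have no compact set that contains lifts of all long minimizers. In that case we obtain an obstruction only through a submersion, as in Corollary \ref{cor:main}, or under the hypotheses of Proposition \ref{prop:complete}. We do not know whether Theorem \ref{th:main} holds for all analytic sub-Riemannian structures. Second, Taimanov's Riemannian theorem also bounds the first Betti number by the dimension. We have proved the corresponding bound only when the commuting flows are complete.

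\end{document}
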